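# Stale Stochastic Gradients with Diminishing Step Sizes: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the guarantees of Zheng, Javidi and Touri (2026) for projected stochastic gradient descent (SGD) with biased and delayed gradients. Their non-convex theorem follows, with a better constant, from a one-line bound that holds at every iterate and involves neither descent nor delays. Their strongly convex and convex theorems both follow from a single inequality. Their $\mathcal O(1/t)$ rate, stated for every step size $\eta_0/(t+1)$, needs a correction. We prove it when $2\mu\eta_0>1$, where $\mu$ is the strong convexity parameter, and give a counterexample for every other $\eta_0$.

## 1. Introduction

In federated learning, a server minimizes a sum of local costs using gradient estimates supplied by $n$ agents. These estimates can be noisy, biased, and out of date when they are applied.

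Several works treat some of these effects. Langford et al. (2009) analyze projected gradient descent with a fixed delay, and Mania et al. (2017) view bounded staleness as a perturbation of the iterate. Sra et al. (2016) allow the delay to grow with time and adapt the step size to it. For non-convex costs, Ghadimi et al. (2016) study constrained problems without delay, and Zheng et al. (2023) study biased estimates with bounded delay.

Zheng, Javidi and Touri (2026), henceforth ZJT, handle constraints, bias, and growing delays together, with step sizes fixed in advance. They prove one theorem each for non-convex, strongly convex, and convex costs. Theirs are the only earlier proofs of these statements that we know of. Table 1 compares them with ours.

**Table 1: Comparison of the proofs.**

| Cost | ZJT | This paper |
|---|---|---|
| Non-convex (their Theorem 5) | Delay lemma, descent inequality, four-term splitting, telescoping, and a limit of Hölder inequalities | One pointwise bound |
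| Strongly convex (their Theorem 7) | Delay lemma, five-term splitting, and two cited results on recursions | Lemma 1 (two terms), then two direct arguments |
| Convex (their Theorem 10) | A second estimate of the five-term splitting, then telescoping | Lemma 1, summed |

**Contributions.** The main simplification is for **non-convex** costs, where we show that the bound is a consequence of the assumption on the estimators alone. For **strongly convex** and **convex** costs we keep the classical approach of tracking the distance to a minimizer, but estimate the error only once. We recover every conclusion of the three theorems and of their corollary, except the $\mathcal O(1/t)$ rate for $2\mu\eta_0\le1$, which is false.

**Notations.** Time $t$ ranges over $\{0,1,\ldots\}$, and $[n]=\{1,\ldots,n\}$. The Euclidean norm is $\|\cdot\|$, and $\|\boldsymbol y\|_{L^2}=(\mathbb E\|\boldsymbol y\|^2)^{1/2}$. Inequalities between random variables hold almost surely.

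## 2. Problem Formulation

Let $\mathcal S\subset\mathbb R^d$ be closed and convex. The goal is to solve

$$
\min_{\boldsymbol x\in\mathcal S} f(\boldsymbol x):=\sum_{i=1}^n f_i(\boldsymbol x),\tag{1}
$$

whose optimal value is $f^*$. When queried at $\boldsymbol x$, agent $i$ returns, possibly late, an estimate $\boldsymbol g_i(\boldsymbol x,\boldsymbol\xi)$ of $\nabla f_i(\boldsymbol x)$ computed from a random sample $\boldsymbol\xi$. We use two standard properties of the Euclidean projection $\Pi_{\mathcal S}$: it fixes the points of $\mathcal S$, and it is nonexpansive.

## 3. The Main Results

Write $\boldsymbol g_i(t):=\boldsymbol g_i(\boldsymbol x(t),\boldsymbol\xi(t))$. Let $\tau_i(t)\le t$ be the time stamp of the estimate that the server holds from agent $i$ at time $t$. From a fixed $\boldsymbol x(0)\in\mathcal S$, the server iterates

$$
\boldsymbol x(t+1)=\Pi_{\mathcal S}[\boldsymbol x(t)-\eta(t)\boldsymbol g(t)],\qquad \boldsymbol g(t)=\sum_{i=1}^n\boldsymbol g_i(\tau_i(t)).\tag{2}
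$$

Throughout, the step sizes $\eta(t)$ are deterministic, positive, and non-increasing.

### 3.1. Analysis

We list the hypotheses of ZJT that we need.

**Assumption 1 (Objective Functions).** Each $f_i$ is differentiable.

**Assumption 2 (Gradient Estimators).** Let $\tilde{\boldsymbol g}_i(t):=\mathbb E[\boldsymbol g_i(t)\mid\boldsymbol x(t)]$. There are constants $G,L$ and a sequence $q(t)\ge0$ such that, for all $i,s,t$,

$$
\begin{gathered}
\mathbb E[\|\boldsymbol g_i(t)\|^2\mid\boldsymbol x(t)]\le G,\qquad
\|\tilde{\boldsymbol g}_i(t)-\nabla f_i(\boldsymbol x(t))\|\le q(t),\\
\|\tilde{\boldsymbol g}_i(t)-\tilde{\boldsymbol g}_i(s)\|\le L\|\boldsymbol x(t)-\boldsymbol x(s)\|.
\end{gathered}
$$

**Assumption 3 (Communication Delay).** There are $\kappa\in(0,1)$ and $C<\infty$ such that $\tau_i(t)\ge\kappa t$ and $\mathbb E(t-\tau_i(t))^2\le C$ for all $i,t$. Each sample $\boldsymbol\xi(t)$ is independent of the pair $(\boldsymbol x(t),\mathcal T)$, where $\mathcal T$ is the family of all time stamps.

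**Remark 1.** ZJT leave the independence of samples from delays implicit. They use it when they bound gradients conditionally on $\tau_i(t)$ in their Lemma 4, and when they treat the noise at time $\tau_i(t)$ as centered in their Theorem 7. That theorem fails without it (Appendix C), so we state it. The non-convex result does not need it. ZJT also assume that the $f_i$ are $L$-smooth, that $f^*>-\infty$, and that the delays are mutually independent. We do not need these three hypotheses.

One lemma serves both convex cases. For $\boldsymbol x^*\in\mathcal S$, put

$$
v(t):=\mathbb E\|\boldsymbol x(t)-\boldsymbol x^*\|^2,\qquad D(t):=\mathbb E\langle\boldsymbol x(t)-\boldsymbol x^*,\nabla f(\boldsymbol x(t))\rangle.
$$

**Lemma 1.** *Let $\delta(t):=n\sqrt{GC}\,\eta(\lceil\kappa t\rceil)$. Under Assumptions 1–3,*

$$
v(t+1)-v(t)\le\eta(t)\Big[-2D(t)+2b(t)\sqrt{v(t)}+c(t)\Big],\tag{3}
$$

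*where $b(t):=n\,(q(t)+L\delta(t))$ and $c(t):=n^2G\eta(t)+2n\sqrt G\,\delta(t)$.*

**Proof.** Fix $i$ and $t$, and set $s=\tau_i(t)$ and $\boldsymbol e=\boldsymbol x(t)-\boldsymbol x^*$. Conditioning on $\mathcal T$ makes the time stamps deterministic. By independence, it changes neither the conditional mean nor the second-moment bound in Assumption 2. This has two consequences.

First, given $\mathcal T$, every $\boldsymbol g(r)$ has $L^2$ norm at most $n\sqrt G$. So each of the $t-s$ steps from $\boldsymbol x(s)$ to $\boldsymbol x(t)$ has conditional $L^2$ norm at most $n\sqrt G\,\eta(\lceil\kappa t\rceil)$. The triangle inequality and $\mathbb E(t-s)^2\le C$ then give $\|\boldsymbol x(t)-\boldsymbol x(s)\|_{L^2}\le\delta(t)$.

Second, the noise $\boldsymbol w=\boldsymbol g_i(s)-\tilde{\boldsymbol g}_i(s)$ is centered given $(\boldsymbol x(s),\mathcal T)$. Hence $\|\boldsymbol w\|_{L^2}\le\sqrt G$ and $\mathbb E\langle\boldsymbol x(s)-\boldsymbol x^*,\boldsymbol w\rangle=0$. Therefore

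$$
\begin{aligned}
\mathbb E\langle\boldsymbol e,\nabla f_i(\boldsymbol x(t))-\boldsymbol g_i(s)\rangle
&=\mathbb E\langle\boldsymbol e,\nabla f_i(\boldsymbol x(t))-\tilde{\boldsymbol g}_i(s)\rangle-\mathbb E\langle\boldsymbol x(t)-\boldsymbol x(s),\boldsymbol w\rangle\\
&\le(q(t)+L\delta(t))\sqrt{v(t)}+\sqrt G\,\delta(t),
\end{aligned}
$$

by Cauchy–Schwarz and $\|\nabla f_i(\boldsymbol x(t))-\tilde{\boldsymbol g}_i(s)\|\le q(t)+L\|\boldsymbol x(t)-\boldsymbol x(s)\|$. To obtain (3), sum over $i$ and substitute into

$$
v(t+1)\le\mathbb E\|\boldsymbol e-\eta(t)\boldsymbol g(t)\|^2\le v(t)-2\eta(t)\,\mathbb E\langle\boldsymbol e,\boldsymbol g(t)\rangle+n^2G\eta^2(t).\qquad\blacksquare
$$

Call the step sizes *regular* if $\eta(\lceil\kappa t\rceil)=\mathcal O(\eta(t))$. This follows from ZJT's hypothesis that $\eta(\lceil\kappa t\rceil)/\eta(t)$ converges, and it holds for $\eta(t)=\eta_0/(t+1)^\alpha$ with $\alpha\ge0$. For regular step sizes,

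$$
b(t)=\mathcal O(q(t)+\eta(t)),\qquad c(t)=\mathcal O(\eta(t)).\tag{4}
$$

**Remark 2.** Pairing a stale gradient with the iterate at which it was computed is a standard device (Langford et al., 2009; Mania et al., 2017). The bound on $\boldsymbol x(t)-\boldsymbol x(s)$ reproves the first estimate in ZJT's Lemma 4. The saving comes from treating bias and staleness as one error and leaving $\sqrt{v(t)}$ in (3).

#### 3.1.1. Main Results

We begin with non-convex costs, for which Lemma 1 is not needed. The quantity to be bounded is the projected gradient

$$
\boldsymbol h(t):=\frac1{\eta(t)}\Big(\boldsymbol x(t)-\Pi_{\mathcal S}[\boldsymbol x(t)-\eta(t)\nabla f(\boldsymbol x(t))]\Big).
$$

**Theorem 1.** *Under Assumptions 1 and 2, $\|\boldsymbol h(t)\|\le n(\sqrt G+q(t))$ for every $t$. Consequently,*

$$
\frac1{T+1}\sum_{t=0}^T\mathbb E\|\boldsymbol h(t)\|^2\le\frac{2n^2\sum_{t=0}^T\eta(t)\,(G+q^2(t))}{(T+1)\,\eta(T)}
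=\mathcal O\!\left(\frac{\sum_{t=0}^T\big(\eta(t)+\eta^2(t)+\eta(t)q^2(t)\big)}{T\eta(T)}\right).
$$

*If $q$ is non-increasing, the left side is at most $n^2(\sqrt G+q(0))^2=\mathcal O(1)$.*

**Proof.** Jensen's inequality gives $\|\tilde{\boldsymbol g}_i(t)\|\le\sqrt G$. Since $\Pi_{\mathcal S}$ is nonexpansive and fixes $\boldsymbol x(t)$,

$$
\|\boldsymbol h(t)\|\le\|\nabla f(\boldsymbol x(t))\|\le\sum_{i=1}^n\big(\|\tilde{\boldsymbol g}_i(t)\|+q(t)\big)\le n(\sqrt G+q(t)).
$$

This proves the first and last claims. For the middle one, square and use the monotonicity of $\eta$:

$$
\eta(T)\sum_{t=0}^T\mathbb E\|\boldsymbol h(t)\|^2\le\sum_{t=0}^T\eta(t)\,\mathbb E\|\boldsymbol h(t)\|^2\le2n^2\sum_{t=0}^T\eta(t)\,(G+q^2(t)).\qquad\blacksquare
$$

**Remark 3.** Nothing is lost in the constants. ZJT bound the same weighted sum by $\frac52n^2\sum_t\eta(t)(G+q^2(t))$ plus further non-negative terms. Dividing by $\sum_t\eta(t)$ therefore also gives their Remark 6 on a randomly selected iterate, with radius $2n^2G$ in place of $\frac52n^2G$. Versions of both our ingredients appear inside their descent argument, as inequalities (5) and (9). Our observation is that these two suffice.

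The order $\mathcal O(1)$ cannot be improved. Zheng and Lamperski (2025, Example 1) give a linear cost on an interval, without bias or delay, for which $\mathbb E\|\boldsymbol h(t)\|^2\ge\frac12$ for all $t\ge1$ and all non-increasing step sizes below $\frac12$.

We turn to strongly convex costs. Here and in Theorem 3, the individual $f_i$ need not be convex.

**Theorem 2.** *Let $f$ be $\mu$-strongly convex on $\mathcal S$ with minimizer $\boldsymbol x^*$, and let Assumptions 1–3 hold.*

*(i) If the step sizes are regular, $\sum_t\eta(t)=\infty$, and $\sum_t(\eta^2(t)+\eta(t)q^2(t))<\infty$, then $v(t)\to0$.*

*(ii) If $\eta(t)=\eta_0/(t+1)$ with $2\mu\eta_0>1$, and $q(t)=q_0/(t+1)^\beta$ with $\beta\ge\frac12$, then $v(t)=\mathcal O(1/t)$.*

**Proof.** Strong convexity gives $\langle\boldsymbol x-\boldsymbol x^*,\nabla f(\boldsymbol x)-\nabla f(\boldsymbol x^*)\rangle\ge\mu\|\boldsymbol x-\boldsymbol x^*\|^2$ on $\mathcal S$, and optimality gives $\langle\boldsymbol x-\boldsymbol x^*,\nabla f(\boldsymbol x^*)\rangle\ge0$. Hence $D(t)\ge\mu v(t)$.

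(i) Using $2b\sqrt v\le\mu v+b^2/\mu$ in (3), we get

$$
v(t+1)\le(1-\mu\eta(t))\,v(t)+\varepsilon(t),\qquad\varepsilon(t):=\eta(t)\big(c(t)+b^2(t)/\mu\big).\tag{5}
$$

By (4), $\varepsilon$ is summable. The non-negative sequence $v(t)+\sum_{r\ge t}\varepsilon(r)$ decreases by at least $\mu\eta(t)v(t)$ at step $t$. So $v(t)$ converges and $\sum_t\eta(t)v(t)<\infty$. Since $\sum_t\eta(t)=\infty$, the limit is $0$.

(ii) Put $u(t)=t\,v(t)$ and multiply (3) by $t+1$. By (4), $b(t)=\mathcal O(t^{-1/2})$ and $c(t)=\mathcal O(1/t)$. So for some constant $K$ and all $t\ge1$,

$$
u(t+1)-u(t)\le\frac1t\Big[-(2\mu\eta_0-1)\,u(t)+K\sqrt{u(t)}+K\Big].
$$

As a function of $u(t)\ge0$, the bracket is bounded above by some $M>0$, and it is negative beyond some $U$. By induction, $u(t)\le\max\{u(1),U+M\}$ for all $t\ge1$. $\blacksquare$

Inequality (5) also yields ZJT's Corollary 8, with the same constants (Appendix A).

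**Corollary 1.** *In the setting of Theorem 2, let $\eta(t)\equiv\eta\in(0,1/\mu)$, and put*

$$
\rho:=n^2G(1+2\sqrt C)\frac\eta\mu+2n^4CGL^2\frac{\eta^2}{\mu^2}.
$$

*If $q(t)\equiv q$, then $v(t)\le(1-\mu\eta)^tv(0)+\rho+2n^2q^2/\mu^2$. If $q(t)=q_0/(t+1)^\beta$ with $\beta>0$, then $v(t)\le\rho+\mathcal O(t^{-2\beta})$.*

**Remark 4.** ZJT state part (ii) for every $\eta_0>0$, but their recursion yields it only for $\mu\eta_0>1$. Appendix B shows that our range $2\mu\eta_0>1$ is exact. This threshold, and induction on $t\,v(t)$, are familiar from SGD without delay (Nemirovski et al., 2009, Section 2.1). The argument for part (i) is the deterministic case of that of Robbins and Siegmund (1971).

The remaining case is that of general convex costs.

**Theorem 3.** *Let $f$ be convex with a minimizer $\boldsymbol x^*\in\mathcal S$, and suppose that $v(t)\le R$ for all $t$. Under Assumptions 1–3 and with regular step sizes, the average $\tilde{\boldsymbol x}(T):=\sum_{t=0}^T\eta(t)\boldsymbol x(t)\big/\sum_{t=0}^T\eta(t)$ satisfies*

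$$
\mathbb Ef(\tilde{\boldsymbol x}(T))-f^*=\mathcal O\!\left(\frac{\sum_{t=0}^T\big(\eta^2(t)+\eta(t)q(t)\big)}{\sum_{t=0}^T\eta(t)}\right).
$$

*For $\eta(t)=\eta_0/\sqrt{t+1}$ and $q(t)=q_0/(t+1)^\beta$ with $\beta\ge\frac12$, this is $\mathcal O(\log T/\sqrt T)$.*

**Proof.** Convexity gives $D(t)\ge\mathbb Ef(\boldsymbol x(t))-f^*$. Summing (3) and applying Jensen's inequality,

$$
2\big(\mathbb Ef(\tilde{\boldsymbol x}(T))-f^*\big)\sum_{t=0}^T\eta(t)\le R+\sum_{t=0}^T\eta(t)\big(2\sqrt R\,b(t)+c(t)\big).
$$

Now apply (4), absorbing the constant $R$ into the term $\eta^2(0)>0$. For the stated sequences, the numerator in the theorem is $\mathcal O(\log T)$ and the denominator is at least $\eta_0\sqrt{T+1}$. $\blacksquare$

**Remark 5.** ZJT ask whether the logarithm can be removed. Uniform averaging removes it, by the summation argument of Zinkevich (2003). Divide (3) by $\eta(t)$ before summing, and note that summation by parts gives $\sum_{t=0}^T(v(t)-v(t+1))/\eta(t)\le R/\eta(T)$. For the same two sequences, $\sum_{t=0}^TD(t)=\mathcal O(\sqrt T)$. Hence $\frac1{T+1}\sum_{t=0}^T\boldsymbol x(t)$ has expected error $\mathcal O(1/\sqrt T)$, which is the rate that Sra et al. (2016) obtain with delay-adaptive steps.

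## 4. Conclusion

The non-convex guarantee of ZJT expresses only that the gradients are bounded along the iterates, and it cannot be improved in order. The effect of delay is confined to the two convex cases, where inequality (3) accounts for all of it. A non-convex bound that tends to zero in this model would require a different measure of stationarity, such as the gradient of the Moreau envelope (Davis and Drusvyatskiy, 2019).

## References

- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1):207–239, 2019.
- S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*, 155:267–305, 2016.
- J. Langford, A. J. Smola, and M. Zinkevich. Slow learners are fast. *NIPS*, 2009. arXiv:0911.0491.
- H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 27(4), 2017. arXiv:1507.06970.
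- A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19(4):1574–1609, 2009.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- S. Sra, A. W. Yu, M. Li, and A. J. Smola. AdaDelay: Delay adaptive distributed stochastic convex optimization. arXiv:1508.05003; conference version in *AISTATS*, 2016.
- X. Zheng, T. Javidi, and B. Touri. Zeroth-order non-convex optimization for cooperative multi-agent systems with diminishing step size and smoothing radius. 2023. arXiv:2401.03998.
- X. Zheng, T. Javidi, and B. Touri. Convex and non-convex federated learning with stale stochastic gradients: Diminishing step size is all you need. 2026. arXiv:2603.02639.
- Y. Zheng and A. Lamperski. Quantitative convergence analysis of projected stochastic gradient descent for non-convex losses via the Goldstein subdifferential. 2025. arXiv:2510.02735.
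- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proof of Corollary 1

Here $c(t)=n^2G(1+2\sqrt C)\eta$ and $b^2(t)\le2n^2q^2(t)+2n^4CGL^2\eta^2$. Iterating (5) gives

$$
v(t)\le(1-\mu\eta)^tv(0)+\rho+\frac{2n^2\eta}{\mu}\sum_{r=0}^{t-1}(1-\mu\eta)^{t-1-r}q^2(r).
$$

For constant $q$, the sum is at most $q^2/(\mu\eta)$. For $q(r)=q_0/(r+1)^\beta$, the terms with $r<t/2$ have an exponentially small total, and the others contribute $\mathcal O(t^{-2\beta})$. $\blacksquare$

## Appendix B. Necessity of $2\mu\eta_0>1$

Take $n=d=1$, $\mathcal S=[-1,1]$, $f(x)=\mu x^2/2$, and $g_1(x,\xi)=\mu(x-\xi)$. Let the $\xi(t)$ be independent uniform signs, and let there be no delay. All of ZJT's assumptions hold, for any $q(t)\ge0$.

Let $\eta(t)=\eta_0/(t+1)$ with $a:=\mu\eta_0\le\frac12$. Each update is a convex combination of $x(t)$ and $\xi(t)$, so the projection is inactive and

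$$
v(t+1)=\Big(1-\frac a{t+1}\Big)^2v(t)+\frac{a^2}{(t+1)^2}\ge\frac t{t+1}\,v(t)+\frac{a^2}{(t+1)^2}.
$$

Thus $t\,v(t)\ge a^2\sum_{r=1}^t1/r$, which is unbounded. $\blacksquare$

## Appendix C. Necessity of Independence Between Samples and Delays

Keep the example of Appendix B, with $\mu=\eta_0=1$. Set $\tau_1(t)=t-1$ if $t\ge2$ and $\xi(t)=-1$, and $\tau_1(t)=t$ otherwise. The delays are independent across time and satisfy the bounds of Assumption 3 with $C=1$ and $\kappa=\frac12$. Also, $\xi(t)$ is independent of $x(t)$. However, $\mathbb E\,\xi(\tau_1(t))=\frac12$ for $t\ge2$.

Suppose that $v(t)\to0$. Then $\mathbb E\,g(t)\to-\frac12$. Since $|g(t)|\le2$, the projection changes the update by at most $2\eta(t)$. It does so only when $|x(t)|>1-2\eta(t)$, an event whose probability tends to $0$. Therefore

$$
\mathbb E\,x(t+1)-\mathbb E\,x(t)=\big(\tfrac12+o(1)\big)\eta(t).
$$

Since $\sum_t\eta(t)=\infty$, this contradicts $|x(t)|\le1$. $\blacksquare$
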